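# Persistent Confounding: Identifying Agent-Specific Effects without Exogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent-specific effects describe how much of an action's effect is transmitted by other agents. Their identification so far assumes that there is no hidden confounding, and that mechanisms are noise-monotonic in a known ordering. We study multi-agent Markov decision processes in which a hidden Markov process drives all agents and the environment. We call this confounder *persistent* if its transition operator is injective and it is either reversible or finite. Our main theorem shows that, under positivity and a separation condition, observed trajectories alone determine the joint law of the confounder-specific policies and transitions. No proxy or instrument is needed, and the confounder may have infinite dimension although states and actions are finite. Interventional distributions are therefore identified, and under noise monotonicity so are all counterfactuals, including agent-specific effects. Persistence can also replace monotonicity. If all randomness is persistent, experiments identify every counterfactual with no restriction on the mechanisms. If only part of it is, monotonicity in the combined noise becomes testable and its ordering can be identified. Counterexamples show that injectivity, reversibility and separation cannot be dropped.

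## 1. Introduction

To hold an agent accountable for an outcome, one has to ask how other agents would have reacted had it behaved differently. Triantafyllou et al. (2024) formalize this question through agent-specific effects (ASE) and their counterfactual version (cf-ASE). They identify cf-ASE from two assumptions. The first is *exogeneity*: all noise variables are independent. The second is *noise monotonicity*: each variable is monotone in its noise, for a given ordering of its values. They leave identification under unobserved confounding open, and their experiments show that a wrong ordering can cause large errors.

Consider their example of a clinician and an AI who treat a sepsis patient. The severity of the infection is not fully recorded. It influences both the clinician's choices and the patient's next state, so exogeneity fails. The causal graph then gives no way to identify even the average effect of a treatment. An agent-specific effect, which combines three worlds, seems further out of reach.

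The graph omits one important fact: severity is not drawn afresh at every step. Events at different times of one trajectory are thus noisy versions of events in parallel worlds. Their joint probability depends on the time gaps between them, and parallel worlds correspond to a gap of zero. We show that positive gaps determine the value at zero. The main difficulty is to prove this without experiments, when the confounder itself selects the states and actions that are observed. Our contributions are as follows.

**Persistent Confounding.** (Section 3) We define a class of confounders that includes static traits, Gaussian autoregressions and reversible continuous-time processes.

**Identifiability.** (Section 4) We prove that observational data determine the joint law of the policies and transitions induced by the confounder. With noise monotonicity, this identifies ASE and cf-ASE.

**Algorithm.** (Section 5) For experimental data, we give an explicit extrapolation formula and a sampling algorithm.

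**Connection to Noise Monotonicity.** (Section 6) We characterize exactly when experiments identify all counterfactuals without monotonicity. We also show how confounding can reveal the ordering.

**Counterexamples.** (Section 7) We show what goes wrong when our main conditions are removed.

### 1.1. Related Work

This paper is related to works on *counterfactuals in MDPs*. These fix a mechanism (Oberst & Sontag, 2019; Triantafyllou et al., 2024; 2025) or optimize over mechanisms (Lally et al., 2026), in both cases under exogeneity. Haugh & Singal (2023) bound counterfactuals in a latent-state model with given parameters. Nasr-Esfahany et al. (2023) allow confounding, but need invertible mechanisms and auxiliary variables.

It is also related to *off-policy evaluation under confounding* (Tennenholtz et al., 2020; Bennett & Kallus, 2024). There, identification rests on rank or completeness conditions that link the hidden state to observed proxies. Our injectivity condition concerns only the hidden dynamics.

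Technically, the closest work is Hu & Shum (2012), who identify dynamic models with a hidden Markov state. We borrow their idea of cancelling the hidden transition operator in a cross-ratio. They need only a few periods, and they allow some feedback to the hidden state, which we do not. However, when observations are finite, their invertibility conditions bound the number of hidden values. Results for finite mixtures and finite hidden Markov models (Kasahara & Shimotsu, 2009; Allman et al., 2009; Alexandrovich et al., 2016) also need finitely many hidden values. The finite case of our Theorem 4.2 is close to the last of these. Static confounders of any dimension are covered by de Finetti's theorem for recurrent Markov chains (Diaconis & Freedman, 1980). To our knowledge, Theorem 4.1 is the first result of this kind for a time-varying confounder on a general space with finite observations.

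Comparing two hidden models through the span of their path vectors is a classical device (Blackwell & Koopmans, 1957). Extrapolating a correlation to lag zero is how geostatistics measures the *nugget effect* (Matheron, 1963), which motivates Theorem 6.2.

## 2. Framework and Preliminaries

### 2.1. Confounded Multi-Agent MDPs

There is a finite state space $\mathcal S$, and there are $n$ agents with finite action spaces. A hidden time-homogeneous Markov chain $(Z_t)_{t\ge0}$ takes values in a standard Borel space $\mathcal Z$, with $Z_0\sim\mu$. A *model* has measurable structural equations

$$
S_0=f^0(Z_0,U^0),\qquad A_{i,t}=f^i(S_t,Z_t,U^i_t),\qquad S_{t+1}=f^S(S_t,\mathbf A_t,Z_t,U^S_t).
$$

The noise variables are real-valued, mutually independent and independent of $(Z_t)$. Their laws do not depend on $t$. The space $\mathcal Z$, the chain and the functions are all unknown. A constant confounder gives back exogeneity.

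We index the *mechanisms* by $V\in\{1,\dots,n,S\}$. A *context* $c$ of $V$ is a value of its observed parents. Its *response function* at time $t$ is $R^V_t(c)=f^V(c,Z_t,U^V_t)$, and its *kernel* is

$$
\theta^V(y\mid c,z)=P\big(R_t^V(c)=y\mid Z_t=z\big).
$$

We write $\pi=\prod_i\theta^i$ for the joint policy and $T=\theta^S$ for the transition kernel. For a triple $e=(s,\mathbf a,s')$, let

$$
Q_e(z)=\pi(\mathbf a\mid s,z)\,T(s'\mid s,\mathbf a,z).
$$

Given a total ordering of each domain, a model is *noise-monotonic* if every $f^V(c,z,\cdot)$ is nondecreasing.

### 2.2. Distributions and Effects

**Distributions.** The *observational distribution* consists of the laws of state-action trajectories of all finite lengths. *Interventional distributions* arise by fixing some states and actions to constants. Interventions do not affect $(Z_t)$. A *counterfactual probability* is the probability of an event that depends on $S_0$ and finitely many response functions. This covers nested counterfactuals over any number of worlds.

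**Identifiability.** A quantity is identifiable from given distributions, within a class of models, if any two models of the class that share those distributions also share the quantity. The two models may have different spaces $\mathcal Z$.

**Effects.** Fix an action variable $A_{i,t}$, two actions $a$ and $a^*$, a set of agents $\mathbf N$ and a later state $Y$. Define $Y^{\mathbf N}$ by setting $A_{i,t}$ to $a^*$ and forcing all actions after time $t$. Agents in $\mathbf N$ take the actions they would take under $do(A_{i,t}:=a)$. The others take the actions they would take under $do(A_{i,t}:=a^*)$. Following Triantafyllou et al. (2024),

$$
\mathrm{ASE}(y)=P(Y^{\mathbf N}=y)-P(Y_{a^*}=y).
$$

For a trajectory $\tau$ of positive probability, $\text{cf-ASE}(y\mid\tau)$ is the same difference conditioned on $\tau$, with $a^*=\tau(A_{i,t})$. Both effects are functions of counterfactual probabilities.

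## 3. Formalizing Persistent Confounding

Let $K$ be the transition operator of the confounder, $Kv(z)=\mathbb E[v(Z_{t+1})\mid Z_t=z]$. We call the confounder *reversible* if $(Z_0,Z_1)$ and $(Z_1,Z_0)$ have the same law. It is then stationary, and $K$ is a self-adjoint contraction on $L^2(\mu)$.

**Definition 3.1** (Persistence). The confounder is *persistent* if one of the following holds:

- **(R)** it is reversible, and $K$ is injective on $L^2(\mu)$;
- **(F)** $\mathcal Z$ is finite, $\mu$ has full support, and $K$ is invertible.

Injectivity says that every nonconstant feature of $Z_{t+1}$ is at least slightly predictable from $Z_t$. The following confounders satisfy (R).

- Any static confounder, since $K=I$.
- A chain that keeps its value with probability $\rho>0$ and is otherwise redrawn from $\mu$. Its spectrum lies in $\{1,\rho\}$.
- A stationary Gaussian autoregression with coefficient $\rho\neq0$, in finite or countably infinite dimension. Its eigenvalues on the Hermite basis are powers of $\rho$.
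- Any reversible continuous-time Markov process with a strongly continuous semigroup, sampled at integer times. Here $K$ is the exponential of a self-adjoint generator.

The values of $Z_t$ have no intrinsic meaning, so the target of identification is what they do to the system.

**Definition 3.2** (Kernel Law). Let $\Theta_t$ be the random table of all numbers $\theta^V(y\mid c,Z_t)$. The *kernel law* is the joint law of $(S_0,\Theta_0,\Theta_1,\dots)$.

For observational data we need two further conditions.

**Definition 3.3** (Positivity). A *backbone* is a set $\mathcal B$ of triples $(s,\mathbf a,s')$ whose pairs $(s,s')$ form a symmetric, connected, non-bipartite graph on $\mathcal S$, with loops allowed. A model is *positive* on $\mathcal B$ if $\pi>0$ everywhere and, for some $\varepsilon>0$, $Q_e\geq\varepsilon$ for all $e\in\mathcal B$.

If all one-step probabilities are bounded below, the set of all triples can serve as the backbone.

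**Definition 3.4** (Separation). A positive model is *separated* if the following holds. Whenever $z,z'\in\mathcal Z$ and positive numbers $\alpha_s,\beta_{s'}$ satisfy

$$
Q_e(z')=\alpha_s\,Q_e(z)\,\beta_{s'}\qquad\text{for all }e=(s,\mathbf a,s')\in\mathcal B,
\tag{1}
$$

all the $\alpha_s$ are equal.

Equation (1) is very restrictive. It says that changing $z$ to $z'$ merely reweights the next state, by the same factors whatever the current state and actions are.

It preserves every ratio $Q_{(s,\mathbf a,s')}/Q_{(s,\mathbf b,s')}$ on the backbone, so a model is separated if these ratios determine $z$. For scalar $z$, one strictly monotone ratio is enough. It also preserves the cross-ratios of $T(\cdot\mid\cdot,\mathbf a,z)$. Hence, for finite $\mathcal Z$ and the full backbone, almost all kernels are separated.

## 4. Identifiability Results

Our main result uses observational data only.

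**Theorem 4.1.** *Fix a backbone $\mathcal B$. Among models that have a persistent confounder and are positive and separated on $\mathcal B$, the kernel law is identifiable from the observational distribution. If the class is restricted to case (F) with $|\mathcal Z|\le d$, trajectories with $2d|\mathcal S|$ transitions suffice.*

The confounder may influence the initial state, every agent and every transition. No agent has to be randomized or to follow a known policy. With experiments, persistence alone is enough.

**Theorem 4.2.** *Among models with a persistent confounder, the kernel law is identifiable from the interventional distributions.*

The next theorem answers the confounding question of Triantafyllou et al. (2024) for these classes.

**Theorem 4.3.** *The kernel law determines all interventional distributions. Among models that are noise-monotonic for given orderings, it determines all counterfactual probabilities. In particular, under noise monotonicity, ASE and cf-ASE are identifiable in the settings of Theorems 4.1 and 4.2. If $\tau$ starts at $s_0$ and has triples $e_0,\dots,e_{h-1}$, then*

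$$
\text{cf-ASE}(y\mid\tau)=\frac{\mathbb E\big[w_\tau\cdot\text{cf-ASE}_\Theta(y\mid\tau)\big]}{\mathbb E[w_\tau]},
\qquad
w_\tau=\mathbb 1\{S_0=s_0\}\prod_{t<h}Q_{e_t}(Z_t).
\tag{2}
$$

*Here $\text{cf-ASE}_\Theta$ is the effect in the unconfounded noise-monotonic model whose kernels at time $t$ are $\Theta_t$.*

The proofs of Theorems 4.1 and 4.2 rest on an elementary fact: for suitable operators, the zeroth power is a limit of combinations of positive powers.

**Lemma 4.4.** *Let $L=L_1\oplus L_2$ be a bounded operator on a direct sum of two Hilbert spaces. Suppose that each $L_i$ is either an invertible operator on a finite-dimensional space or similar to an injective self-adjoint operator. Then there are polynomials $p_r$ with $p_r(0)=0$ such that $p_r(L)\to I$ strongly. Consequently, $L\Gamma$ is dense in $\Gamma$ for every closed $L$-invariant subspace $\Gamma$.*

With experiments we apply the lemma to $K$. Without them, powers of $K$ are not directly observed, because each outcome becomes the next context. We then apply the lemma to round trips $s\to s'\to s$. This lets us divide by one-step probabilities without ever inverting $K$, whose inverse may be unbounded.

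## 5. Algorithm

A *probe* is a triple $x=(V,c,y)$, and we write $\theta_x(z)=\theta^V(y\mid c,z)$. To run it at time $t$, set the observed parents of mechanism $V$ to $c$ and check whether the output is $y$.

Take probes $x_1,\dots,x_k$ and gaps $g_1,\dots,g_k\geq0$, and put $t_j=g_1+\dots+g_j$. The moments of the kernel law are

$$
m(s,\mathbf x,\mathbf g)=\mathbb E\Big[\mathbb 1\{S_0=s\}\prod_{j=1}^k\theta_{x_j}(Z_{t_j})\Big].
\tag{3}
$$

If every gap is at least $2$, no probe sets a variable that another probe reads. Then (3) is the probability, in a single experiment, that $S_0=s$ and all probes succeed. Algorithm 1 extrapolates to the smaller gaps.

> **Algorithm 1.** Estimates $m(s,\mathbf x,\mathbf g)$
>
> **Input:** state $s$, probes $\mathbf x$, gaps $\mathbf g$, depth $r$, number of runs $J$
>
> 1. Repeat steps 2–4 independently $J$ times.
> 2. Draw $j_1,\dots,j_k\in\{1,\dots,r\}$ independently, with $P(j)=\binom rj/(2^r-1)$.
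> 3. Start a new trajectory and run the probes with gaps $g_l+2j_l$.
> 4. If $S_0=s$ and all probes succeed, record $\prod_l\big[(-1)^{j_l+1}(2^r-1)\big]$. Otherwise record $0$.
> 5. Return the average record.

**Theorem 5.1.** *Let the confounder be reversible, and let $m_r$ be the expected output of Algorithm 1. The output has variance at most $4^{rk}/J$, and $m_\infty=\lim_r m_r$ exists. Under (R), $m_\infty=m$. If $\|Kv\|\ge\rho\|v\|$ for all $v$, then $|m_r-m|\le k(1-\rho^2)^r$.*

The algorithm uses no information about $\mathcal Z$ or $K$. For $\rho>0$, taking $r$ to be a small multiple of $\log J$ makes the error polynomially small in $J$. The exponent deteriorates as $k$ grows or $\rho$ shrinks.

## 6. Connection to Noise Monotonicity

In Theorem 4.3, monotonicity is only used to couple the randomness that remains once $Z_t$ is given. If none remains, it is not needed.

**Theorem 6.1.** *Let $M$ have a persistent confounder. The following are equivalent.*

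1. *Every model with a persistent confounder and the interventional distributions of $M$ has the counterfactual probabilities of $M$.*
2. *For $\mu$-almost every $z$, each mechanism has at most one context $c$ at which $\theta^V(\cdot\mid c,z)$ is not a point mass.*

Call a model *fully persistent* if its confounder is persistent and all its kernels are point masses. For an example, take any time-homogeneous model driven by independent Gaussian noise, and give each noise coordinate an autoregressive coefficient $\rho\ne0$. Experiments then identify every ASE and cf-ASE, whatever the mechanisms are. For $\rho=0$ they do not in general.

In case (R), this conclusion does not even require the competing models to be persistent, because the data certify it.

**Theorem 6.2.** *For probes $x_j=(V_j,c_j,y_j)$, let $E$ be the event that $S_0=s$ and $R^{V_j}_{t_j}(c_j)=y_j$ for all $j$. In every model with a reversible confounder,*

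$$
|P(E)-m_\infty(s,\mathbf x,\mathbf g)|\le\eta(\mathbf x,\mathbf g),
$$

*where $\eta$, defined in (9), is determined by the interventional distributions. If $M$ is fully persistent and satisfies (R), then $\eta=0$. In that case every model with a reversible confounder and the same interventional distributions has the same counterfactual probabilities as $M$.*

Finally, we turn to the ordering. Say that $V$ is *monotone in its combined noise* if $f^V(c,z,u)=\phi(c,w(z,u))$ for a real-valued $w$ and nondecreasing functions $\phi(c,\cdot)$. This is the original noise monotonicity assumption, applied to noise that is dependent over time.

Call an ordering *admissible* if some such mechanism has kernel $\theta^V(\cdot\mid\cdot,z)$ for almost every $z$. Under exogeneity every ordering is admissible (Triantafyllou et al., 2024, Lemma 4.5). Confounding changes this. Write $F_{c,y}=\sum_{y'\le y}\theta^V(y'\mid c,Z_0)$.

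**Proposition 6.3.**

*(a) An ordering is admissible if and only if, of any two variables $F_{c,y}$ and $F_{c',y'}$, one is almost surely at most the other. Hence the kernel law determines the admissible orderings.*

*(b) Fix an admissible ordering. Suppose there are contexts $c,c'$ such that the differences $D_y=F_{c',y}-F_{c,y}$, for non-maximal $y$, are nonnegative, and each exceeds the sum of the others with positive probability. Then this ordering and its reverse are the only admissible ones, and they give the same counterfactuals.*

Part (a) is a threshold representation in the spirit of Vytlacil (2002). The condition in (b) says that the confounder can concentrate the effect of changing $c$ to $c'$ on any one threshold. If it holds for every mechanism in the setting of Theorem 4.1, then monotonicity in the combined noise identifies cf-ASE from observational data *without knowledge of the orderings*.

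## 7. Counterexamples

**Proposition 7.1.**

*(a) (Injectivity) There are two noise-monotonic models with finite reversible confounders that share all interventional distributions, while a cf-ASE equals $0$ in one and $1$ in the other.*

*(b) (Reversibility) The same can happen for stationary confounders on an infinite space with $K$ injective.*

*(c) (Separation) There are two positive models with two-valued confounders, satisfying both (R) and (F), that share the observational distribution but differ in an interventional distribution.*

*(d) (Length) Without a bound on $|\mathcal Z|$, no fixed trajectory length determines the kernel law in Theorem 4.1 or 4.2.*

The example in (c) is an exact binary instance of the classical ambiguity between state dependence and serially correlated heterogeneity (Heckman, 1981).

## 8. Conclusion

We showed that hidden confounding need not prevent the identification of agent-specific effects if it persists over time. Persistence also exposes cross-world information that independent noise hides. It can reveal the ordering behind noise monotonicity, or make that assumption unnecessary.

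**Future work.** We see three directions. First, our confounder evolves autonomously, and it would be valuable to let actions affect it. Second, the backbone in Theorem 4.1 excludes absorbing states and strictly turn-based dynamics, which we cover only with experiments. Third, the proof of Theorem 4.1 gives no estimator, and the sample complexity in that setting is open.

## Impact Statement

These are identification results, and we report no experiments. Extrapolation amplifies sampling error, especially when persistence is weak. Reversibility of a hidden process is also a substantive assumption. Both points should be examined before the results are used to assign responsibility.

## A. List of Appendices

- Appendix B fixes notation and proves Lemma 4.4.
- Appendix C proves Theorem 4.1.
- Appendix D proves Theorems 4.2 and 4.3.
- Appendix E proves Theorem 5.1.
- Appendix F proves the results of Section 6.
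- Appendix G proves Proposition 7.1.

## B. Additional Background and Proof of Lemma 4.4

**Operators.** We identify a bounded function with the operator of multiplication by it, and we write $\mathbf 1$ for the constant function. Define the bounded functional $\ell_s(v)=\mathbb E[\mathbb 1\{S_0=s\}v(Z_0)]$ on $L^2(\mu)$. By the Markov property, for bounded $\varphi_1,\dots,\varphi_k$ and any gaps $g_j\ge 0$,

$$
\mathbb E\Big[\mathbb 1\{S_0=s\}\prod_j\varphi_j(Z_{t_j})\Big]=\ell_s\big(K^{g_1}\varphi_1K^{g_2}\varphi_2\cdots K^{g_k}\varphi_k\mathbf 1\big).
\tag{4}
$$

**Comparing two models.** Given $M^1$ and $M^2$, we work in $\mathcal H=L^2(\mu^1)\oplus L^2(\mu^2)$, viewed as a space of functions on the disjoint union of $\mathcal Z^1$ and $\mathcal Z^2$. The symbols $K$, $Q_e$, $\theta_x$ and $\mathbf 1$ then denote direct sums. For $v=(v^1,v^2)$, define the bounded functional

$$
\Delta_{s,t}(v)=\mathbb E^1\big[\mathbb 1\{S_t=s\}v^1(Z_t)\big]-\mathbb E^2\big[\mathbb 1\{S_t=s\}v^2(Z_t)\big].
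$$

**Standard facts.** We use three.

- The law of finitely many bounded random variables is determined by their mixed moments.
- A finite product of strongly convergent sequences of operators converges strongly to the product of the limits.
- Let $C$ be a Borel map between standard Borel spaces. A real Borel function $\varphi$ that is constant on the fibers of $C$ equals $\psi\circ C$ for a Borel $\psi$.

For the last fact, note that the images of $\{\varphi<q\}$ and $\{\varphi\ge q\}$ under $C$ are disjoint analytic sets. By Lusin's separation theorem (Kechris, 1995, Theorem 14.7), some Borel set separates them. Hence $\varphi$ is $\sigma(C)$-measurable.

*Proof of Lemma 4.4.* Let $\chi$ be the product of the characteristic polynomials of the finite-dimensional summands, scaled so that $\chi(0)=1$. This is possible because those summands are invertible. Let $b>0$ bound the norms of the self-adjoint operators to which the other summands are similar. Put

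$$
p_r(\lambda)=1-\chi(\lambda)\,(1-\lambda^2/b^2)^r .
$$

Then $p_r(0)=0$. On a finite-dimensional summand, $p_r(L_i)=I$ by the Cayley–Hamilton theorem.

Otherwise $L_i=WAW^{-1}$ with $A$ self-adjoint and injective. On $[-b,b]$, the functions $(1-\lambda^2/b^2)^r$ converge boundedly to the indicator of $\{0\}$. By the spectral theorem, $(I-A^2/b^2)^r$ converges strongly to the projection onto $\ker A=\{0\}$. Thus $p_r(L_i)\to I$ strongly.

If $\Gamma$ is invariant and $v\in\Gamma$, then $p_r(L)v\in L\Gamma$ and $p_r(L)v\to v$. ∎

## C. Proof of Theorem 4.1

Let $M^1$ and $M^2$ satisfy the assumptions and share the observational distribution. A *path from $s$* is a sequence of triples $e_0,\dots,e_{k-1}$ in which $e_0$ starts at $s$ and each later triple starts where the previous one ends. Its *path vector* is

$$
Q_{e_0}KQ_{e_1}K\cdots Q_{e_{k-1}}K\mathbf 1\in\mathcal H .
$$

The empty path has vector $\mathbf 1$. Let $\Gamma_s$ be the closed span of the vectors of all paths from $s$.

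Applied to a path vector, $\Delta_{s,t}$ gives the difference between the two models' probabilities of being in $s$ at time $t$ and then following that path. This difference is zero. Hence, for all $t$ and all triples $e=(s,\mathbf a,s')$,

$$
\mathbf 1\in\Gamma_s,\qquad \Delta_{s,t}(\Gamma_s)=\{0\},\qquad Q_eK\,\Gamma_{s'}\subseteq\Gamma_s .
\tag{5}
$$

We will show that the spaces $\Gamma_s$ coincide, and that they are invariant under $K$ and under each $Q_e$ separately.

**Step 1: Backbone inclusions are equalities.** Let $\Lambda_s$ be the closure of $K\Gamma_s$. Fix $e=(s,\mathbf a,s')\in\mathcal B$. By symmetry of the backbone, there is a triple $e'=(s',\mathbf a',s)\in\mathcal B$. Both $Q_e$ and $Q_{e'}$ have bounded inverses.

Consider $L=Q_eKQ_{e'}K$. By (5), it leaves $\Gamma_s$ invariant. On a summand of type (F), it is invertible. On a summand of type (R),

$$
Q_e^{-1/2}LQ_e^{1/2}=Q_e^{1/2}KQ_{e'}KQ_e^{1/2}
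$$

is self-adjoint, and it is injective as a product of injective operators. Lemma 4.4 and (5) therefore give

$$
\Gamma_s=\overline{L\Gamma_s}\subseteq\overline{Q_eK\Gamma_{s'}}\subseteq\Gamma_s .
$$

Since $Q_e$ has a bounded inverse, it follows that

$$
\Gamma_s=Q_e\Lambda_{s'}\qquad\text{for all }e=(s,\mathbf a,s')\in\mathcal B .
\tag{6}
$$

**Step 2: Invariance under cross-ratios.** A *zigzag* $\omega$ from $s_0$ to $s_k$ consists of states $s_0,\dots,s_k$ and backbone triples $e_1,e_1',\dots,e_k,e_k'$. We require that $e_j$ starts at $s_{j-1}$, that $e_j'$ starts at $s_j$, and that the two end at the same state. Put

$$
Q_\omega=\prod_jQ_{e_j}/Q_{e'_j}.
$$

This function is bounded above and away from zero. In a connected non-bipartite graph, any two vertices are joined by a walk of even length. Hence any two states are joined by a zigzag. Applying (6) repeatedly gives

$$
\Gamma_s=Q_\omega\Gamma_{\tilde s}\qquad\text{for every zigzag $\omega$ from $s$ to $\tilde s$}.
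\tag{7}
$$

If $\omega$ is closed, then $Q_\omega$ preserves the space at its base state. Multiplication operators commute, so by (7) it preserves every $\Gamma_s$.

Let $C(z)=(Q_\omega(z))_\omega$, where $\omega$ ranges over the countably many closed zigzags. The bounded measurable functions that map $\Gamma_s$ into itself form an algebra. This algebra contains the constants and the coordinates of $C$. By dominated convergence, it is closed under bounded pointwise limits. The functional monotone class theorem now gives

$$
\varphi(C)\,\Gamma_s\subseteq\Gamma_s\qquad\text{for all $s$ and all bounded Borel }\varphi .
\tag{8}
$$

**Step 3: The spaces coincide.** Fix a zigzag $\omega$ from $s$ to $\tilde s$. We first show that, within each model, $Q_\omega$ is a function of $C$.

Let $z,z'\in\mathcal Z^i$ satisfy $C(z)=C(z')$, and put $q_e=Q_e(z')/Q_e(z)$ for $e\in\mathcal B$. The product $\prod_jq_{e_j}/q_{e_j'}$ equals $1$ on closed zigzags. On any zigzag, it therefore depends only on the endpoints. Let $\alpha_u$ be its value on zigzags from a state $u$ to a fixed base state.

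If two backbone triples $e,e'$ start at $u,u'$ and end at the same state, then $q_e/q_{e'}=\alpha_u/\alpha_{u'}$. So $q_e/\alpha_u$ depends only on the state at which $e$ ends, which is (1). By separation, $\alpha$ is constant, and hence $Q_\omega(z')=Q_\omega(z)$.

Thus $Q_\omega=\psi^i(C)$ on $\mathcal Z^i$ for a Borel function $\psi^i$. By truncation, we may take $\psi^i$ bounded above and away from zero.

Next we show that one function serves both models. By (5) and (7), $Q_\omega\mathbf 1\in\Gamma_s$. By (8), $\Gamma_s$ then contains

$$
v=(\psi^2-\psi^1)(C)\cdot\big(Q_\omega-\psi^1(C)\big).
$$

This function vanishes on $\mathcal Z^1$ and equals $(Q_\omega-\psi^1(C))^2$ on $\mathcal Z^2$.

Choose $t$ such that any two states are joined by a backbone walk of length exactly $t$. In $M^2$ we then have $P(S_t=s\mid Z_0,\dots,Z_t)\ge\varepsilon^t$. By (5),

$$
0=-\Delta_{s,t}(v)\ \ge\ \varepsilon^t\,\mathbb E^2\big[(Q_\omega-\psi^1(C))^2(Z_t)\big].
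$$

The law of $Z_t$ is equivalent to $\mu^2$. In case (R) the two are equal. In case (F) it has full support, because an invertible matrix has no zero column.

Therefore $Q_\omega=\psi^1(C)$ almost everywhere on both spaces. By (8), both $Q_\omega$ and $Q_\omega^{-1}$ map $\Gamma_s$ into itself. So (7) yields $\Gamma_{\tilde s}=Q_\omega^{-1}\Gamma_s=\Gamma_s$. Call the common space $\Gamma$.

**Step 4: Separating $K$ from the kernels.** For any state $s$, we have $\sum_{\mathbf a,s'}Q_{(s,\mathbf a,s')}=1$. Summing the inclusions in (5) gives $K\Gamma\subseteq\Gamma$. By Lemma 4.4, $K\Gamma$ is dense in $\Gamma$. Since $Q_eK\Gamma\subseteq\Gamma$ and $Q_e$ is bounded, we get $Q_e\Gamma\subseteq\Gamma$ for *every* triple $e$.

Any product of the operators $K$ and $Q_e$, in any order, thus maps $\mathbf 1$ into $\Gamma$, where every $\Delta_{s,0}$ vanishes. By (4), the two models agree on

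$$
\mathbb E\Big[\mathbb 1\{S_0=s\}\prod_jQ_{e_j}(Z_{t_j})\Big]
$$

for arbitrary triples and arbitrary times, with repetitions allowed. So they agree on the joint law of $S_0$ and $(Q_e(Z_t))_{e,t}$.

Finally, $\pi$ is obtained by summing $Q$ over $s'$, each agent's policy is a marginal of $\pi$, and $T=Q/\pi$ because $\pi>0$. The kernel laws are therefore equal.

**Finite confounders.** Suppose $|\mathcal Z^1|,|\mathcal Z^2|\le d$. Let $\Gamma_s^{(k)}$ be the span of the vectors of paths from $s$ of length at most $k$. These spaces increase with $k$, and

$$
\Gamma_s^{(k+1)}=\mathrm{span}\{\mathbf 1\}+\sum_{\mathbf a,s'}Q_{(s,\mathbf a,s')}K\,\Gamma^{(k)}_{s'} .
$$

If none of them grows at some step, none grows later. Their dimensions sum to at most $2d|\mathcal S|$, so $\Gamma_s^{(2d|\mathcal S|)}=\Gamma_s$. Agreement on trajectories of that length thus implies agreement on all trajectories. ∎

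## D. Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Let two models with persistent confounders share their interventional distributions. By (3) and (4),

$$
\Delta_{s,0}\big(K^{g_1}\theta_{x_1}\cdots K^{g_k}\theta_{x_k}\mathbf 1\big)=0
$$

whenever all $g_j\ge2$. Take $p_r$ from Lemma 4.4 with $L=K$. For any $g\ge0$, the operator $K^gp_r(K)^2$ is a combination of powers of $K$ with exponents at least $2$. It converges strongly to $K^g$. By linearity and passage to the limit, the display holds for all $g_j\geq 0$. So all moments (3) agree, and the kernel laws are equal. ∎

*Proof of Theorem 4.3.* Given $S_0$ and the whole confounder path, the response functions are independent. Under an intervention, each is evaluated in at most one context. The conditional probability of a trajectory is thus a product of entries of the tables $\Theta_t$ and, unless $S_0$ is set, an indicator for $S_0$. Its expectation depends only on the kernel law.

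Under noise monotonicity, the sets $\{u:f^V(c,z,u)\le y\}$ are downward closed subsets of $\mathbb R$, so they are nested. For any values $(y_c)_c$, this gives

$$
P\big(R^V_t(c)\le y_c\text{ for all }c\mid Z_t=z\big)=\min_c\sum_{y\le y_c}\theta^V(y\mid c,z).
$$

This is Lemma 4.4 of Triantafyllou et al. (2024), applied given $Z_t$. Hence $\Theta_t$ determines the conditional law of $R_t^V$, and every counterfactual probability is the expectation of a fixed function of $(S_0,\Theta_0,\Theta_1,\dots)$.

The weight $w_\tau$ is the probability of $\tau$ given $S_0$ and the confounder path, so (2) is Bayes' rule. The product in its numerator is read as $0$ when $w_\tau=0$. ∎

## E. Proof of Theorem 5.1

Each record is at most $2^{rk}$ in absolute value, which gives the variance bound. Let

$$
\Pi_r=I-(I-K^2)^r=\sum_{j=1}^r(-1)^{j+1}\binom rjK^{2j}.
$$

By (4) and linearity,

$$
m_r=\ell_s\big(K^{g_1}\Pi_r\theta_{x_1}\cdots K^{g_k}\Pi_r\theta_{x_k}\mathbf 1\big).
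$$

By the spectral theorem, $\Pi_r$ is a contraction that converges strongly to the orthogonal projection onto $(\ker K)^\perp$. So $m_\infty$ exists. Under (R) this projection is $I$, and $m_\infty=m$.

If $\|Kv\|\ge\rho\|v\|$ for all $v$, then $\|I-\Pi_r\|\le(1-\rho^2)^r$. All other factors, including $\ell_s$, have norm at most $1$. Replacing the $k$ copies of $\Pi_r$ by $I$ one at a time gives the error bound. ∎

## F. Proofs for Section 6

*Proof of Theorem 6.1.* Assume statement 2. By Theorem 4.2, a competing model has the same kernel law, so it also satisfies statement 2. Given the confounder, each response function then has at most one random coordinate, and its law is determined by the kernel. The argument for Theorem 4.3 gives statement 1.

Now assume that statement 2 fails. Then there are probes $x=(V,c,y)$ and $x'=(V,c',y')$ with $c\ne c'$, such that $\theta_x$ and $\theta_{x'}$ both lie in $(0,1)$ on a set of positive measure. Keep the confounder and all kernels, and realize mechanism $V$ in two ways.

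In the first, responses in different contexts are independent given $z$. In the second, the two probes succeed on the events $\{U\le\theta_x(z)\}$ and $\{U\le\theta_{x'}(z)\}$, for a single uniform $U$.

By Theorem 4.3, both models have the interventional distributions of $M$. The probability that $R_0^V(c)=y$ and $R_0^V(c')=y'$ is $\int\theta_x\theta_{x'}\,d\mu$ in the first. It is the strictly larger $\int\min(\theta_x,\theta_{x'})\,d\mu$ in the second. So at least one of them differs from $M$. ∎

*Proof of Theorem 6.2.* Let $\nu$ be the law of the noise vector $\mathbf U_t$ of one time step. The chain $(Z_t,\mathbf U_t)$ is reversible. Its transition operator $\tilde K$ on $L^2(\mu\otimes\nu)$ averages over the noise and then applies $K$. Let $\Pi$ be the orthogonal projection onto $(\ker\tilde K)^\perp$.

For $x=(V,c,y)$, let $I_x$ be multiplication by the indicator of $\{f^V(c,z,u^V)=y\}$. This is also an orthogonal projection. With $\sigma_s(z)=P(S_0=s\mid Z_0=z)$, we have for all gaps

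$$
P(E)=\big\langle\sigma_s,\ \tilde K^{g_1}I_{x_1}\cdots\tilde K^{g_k}I_{x_k}\mathbf 1\big\rangle .
$$

When all gaps are at least $2$, this equals $m$. The computation of Appendix E, applied to $\tilde K$, thus gives

$$
m_\infty=\big\langle\sigma_s,\ B_1I_{x_1}\cdots B_kI_{x_k}\mathbf 1\big\rangle,\qquad B_j=\tilde K^{g_j}\Pi .
$$

Each $B_j$ is a self-adjoint contraction. It equals $\tilde K^{g_j}$ if $g_j\geq1$, and it equals $\Pi$ if $g_j=0$.

Let $v_k=I_{x_k}\mathbf 1$ and $v_j=I_{x_j}B_{j+1}v_{j+1}$. Replace each $B_j$ by $\tilde K^{g_j}$, from left to right. This shows that $|P(E)-m_\infty|$ is at most

$$
\eta=\sum_{j:\,g_j=0}\|v_j-\Pi v_j\|=\sum_{j:\,g_j=0}\big(\|v_j\|^2-\|\Pi v_j\|^2\big)^{1/2}.
\tag{9}
$$

By self-adjointness and $I_{x_j}^2=I_{x_j}$,

$$
\|v_j\|^2=\big\langle\mathbf 1,\ I_{x_k}B_k\cdots B_{j+1}\,I_{x_j}\,B_{j+1}\cdots B_kI_{x_k}\mathbf 1\big\rangle .
$$

The number $\|\Pi v_j\|^2$ is the same expression with the middle factor replaced by $I_{x_j}\Pi I_{x_j}$. We have $\sum_s\sigma_s=\mathbf 1=\Pi\mathbf 1$. Hence both numbers are sums over $s$ of values of $m_\infty$, for mirrored lists of probes with first gap $0$. So the interventional distributions determine $\eta$.

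Suppose that $M$ is fully persistent and satisfies (R). Then $(\ker\tilde K)^\perp$ consists of the functions of $z$ alone, and every $v_j$ is such a function. Hence $\eta=0$.

A competing model with a reversible confounder has the same $m_\infty$ and $\eta$, and therefore the same $P(E)$. Every counterfactual event is a finite disjoint union of events of the form $E$. ∎

*Proof of Proposition 6.3.* (a) Suppose the ordering is admissible. The sets $\{w:\phi(c,w)\le y\}$ are nested and do not depend on $z$. Their conditional probabilities $F_{c,y}$ are therefore ordered in the same way for almost every $z$.

Conversely, number the pairs $(c,y)$ by an index $\iota(c,y)$ so that $F_1\le F_2\le\cdots$ almost surely. Break ties so that $\iota(c,\cdot)$ is increasing. For uniform $U$, define

$$
w(z,U)=\min\{j:U\le F_j(z)\},\qquad \phi(c,w)=\min\{y:\iota(c,y)\ge w\},
$$

where $\phi$ takes the largest value if the set is empty. Then $\phi(c,\cdot)$ is nondecreasing. For almost every $z$, the event $\phi(c,w(z,U))\le y$ is the event $U\le F_{c,y}(z)$. So this mechanism has the required kernel.

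(b) Label the values by consecutive integers in the given ordering. Let $B$ be a nonempty proper initial segment of another admissible ordering. By (a), the following variable cannot take both signs with positive probability:

$$
\theta^V(B\mid c',Z_0)-\theta^V(B\mid c,Z_0)=\sum_{y\text{ non-maximal}}\big(\mathbb 1_B(y)-\mathbb 1_B(y+1)\big)D_y .
$$

Suppose $B$ were neither an initial nor a final segment of the given ordering. Then the coefficients would include both $+1$ and $-1$, and by hypothesis both signs would occur.

So each such $B$ is an initial or a final segment. These sets are nested and proper, so they are all initial or all final. The other ordering is therefore the given one or its reverse.

Given $z$, a monotone mechanism has the same response law as the quantile mechanism driven by a uniform $U$ (Appendix D). Reversing the ordering amounts to replacing $U$ by $1-U$, which does not change that law. ∎

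## G. Proof of Proposition 7.1

**(a)** Take binary states and one agent, with $S_0=0$ and $A_t=S_t$. Let the $Z_t$ be independent fair bits. Set $S_{t+1}=Z_t$ in the first model and $S_{t+1}=Z_t\oplus A_t$ in the second. Neither model uses its noise variables, so both are noise-monotonic.

Under any intervention, each state after $S_0$ that is not set is a fair bit independent of the past. Hence the interventional distributions agree.

Now flip $A_0$, let $\mathbf N$ contain the agent, and take $Y=S_2$ and $y=1-\tau(S_2)$. In the first model no state changes, so cf-ASE is $0$. In the second, the intervention flips $S_1$ and hence $A_1$. Forcing this action flips $S_2$, so cf-ASE is $1$.

**(b)** In (a), extend the bits to a two-sided sequence, and let the confounder at time $t$ be $(Z_{t+j})_{j\in\mathbb Z}$. This is a stationary Markov chain that moves by the shift. Its operator is unitary, hence injective. All distributions and effects are unchanged.

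**(c)** Let states and confounder take values $\pm1$, and let there be a single action. Let $Z_0$ be uniform, and set

$$
\mathbb E[Z_{t+1}\mid Z_t]=\lambda Z_t,\qquad \mathbb E[S_0\mid Z_0]=bZ_0,\qquad T(s'\mid s,z)=\tfrac12\big(1+s'(\gamma s+\delta z)\big).
$$

Consider the two parameter vectors

$$
(\gamma,\lambda,\delta,b)=\big(\tfrac12,\tfrac13,\tfrac1{10},0\big)\qquad\text{and}\qquad\big(\tfrac13,\tfrac12,\tfrac8{15},\tfrac5{16}\big).
$$

Both models are positive on all triples, and both satisfy (R) and (F). Define

$$
\xi_t=\mathbb E[S_{t+1}\mid S_0,\dots,S_t]=\gamma S_t+\delta\,\mathbb E[Z_t\mid S_0,\dots,S_t].
$$

In both models, $S_0$ is uniform and $\xi_0=(\gamma+\delta b)S_0=S_0/2$. Writing $s=S_t$ and $s'=S_{t+1}$, Bayes' rule gives

$$
\begin{aligned}
\xi_{t+1}&=\gamma s'+\lambda\,\frac{(\xi_t-\gamma s)(1+\gamma ss')+\delta^2s'}{1+s'\xi_t}\\[4pt]
&=\frac{(\gamma+\lambda)\,\xi_t+\gamma\lambda\, s\,(s'\xi_t-1)+(\gamma+\lambda\delta^2-\lambda\gamma^2)\,s'}{1+s'\xi_t}.
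\end{aligned}
$$

In both models, the three coefficients are $\tfrac56$, $\tfrac16$ and $\tfrac{21}{50}$. By induction, the observational distributions agree. However, $\mathbb E[S_1\mid do(S_0:=1)]=\gamma$ differs.

**(d)** Fix $h$. Take binary states, $S_0=0$, a single action, and a static confounder with $T(1\mid s,z)=z$. Give the point $z_j=(j+1)/(h+3)$ the mass $2^{-h}\binom{h+1}{j}$, where $0\le j\le h+1$. Use the even $j$ in one model and the odd $j$ in the other.

Both models are persistent and positive. They are separated because $Q_e$ does not depend on the starting state.

A finite difference of order $h+1$ annihilates polynomials of degree at most $h$. So the two laws of $z$ share their first $h$ moments, and all observational and interventional distributions over $h$ transitions agree. The laws of $\Theta_0$ have disjoint supports. ∎
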